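# The Price of Policy-Preserving Non-Stationarity in Episodic Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The transitions of a Markov decision process (MDP) can change in every episode while its optimal policy stays the same. In bandits, changes that preserve the best arm are essentially free. For MDPs, existing guarantees either charge for the changes in the transitions or are exponential in the horizon $H$. We show that the true price, with $A$ actions and action gap $\Delta$, is $\exp(\Theta(\sqrt{H\ln A\,\ln(H/\Delta)}))$ up to polynomial factors. Our algorithm, Certify-or-Escape (CoE), errs in at most this many episodes, however the rewards and transitions move. A matching lower bound holds with five states and known rewards, even at a constant gap. We also obtain matching bounds when the optimal policy switches an unknown number of times, and when a stationary MDP is seen through an abstraction that preserves only its optimal actions.

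## 1 Introduction

Sequential decision systems rarely face fixed dynamics. Traffic, demand, and patient populations shift from one episode to the next. The correct decisions are often much more stable than the dynamics: transition probabilities move, but the best action in each state does not.

Bandit algorithms can exploit this stability. Their dynamic regret can be made to depend only on how often the best arm changes (Suk and Kpotufe, 2022; Abbasi-Yadkori et al., 2023). For MDPs, we correspondingly separate the number $L_{\rm mod}$ of model changes from the number $L$ of optimal-policy switches over $K$ episodes. Can regret be bounded in terms of $L$ alone, and at what cost in the horizon? To our knowledge this was unresolved even for $L=0$ and a constant action gap. Known algorithms pay for the model changes or need $2^{\Omega(H)}$ episodes, and known lower bounds do not apply.

**A two-step illustration.** Action 1 leads to a state of value $1$. Action 2 pays $0.1$ and leads to a state of value $0.5$. The two successor states exchange roles after every episode. Action 1 is always optimal by $0.4$, although $L_{\rm mod}=K-1$. In the time-averaged model, both actions lead to value $0.75$, so action 2 wins. Fitting one model to all the data therefore gives the wrong answer.

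Comparing complete policies by randomization avoids this error, but costs $A^H$ samples. CoE randomizes only over a short window of undecided states. Either this certifies the first action, or some policy often runs past the window. In the second case CoE learns to do so too, and thereby delivers samples to states a full window deeper. Balancing the window length against the number of windows gives a cost of $\exp(\widetilde O(\sqrt H))$, which we show is unavoidable.

**Contributions.**

**(1) A subexponential upper bound.** When $L=0$, CoE has regret $\mathrm{poly}\cdot\exp(\sqrt{2H\ln A\ln(128H/\Delta)})$ against adaptively chosen rewards and transitions (Theorem 1).

**(2) Unknown switches.** A restarting variant has regret of order $\sqrt{(L+1)K}$ times the square root of this quantity, without knowing $L$ (Theorem 2).

**(3) Matching lower bounds.** Both exponents are optimal within a factor $\sqrt2+o(1)$, and within $1+o(1)$ for superpolynomially small gaps (Theorem 3).

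**(4) State abstraction.** The same rate is the sample complexity of learning through a $\pi^\star$-irrelevant abstraction (Corollary 2).

We first develop the certification primitive and CoE, then treat switches, lower bounds, and abstraction. Complete proofs are in the supplement.

## 2 Related Work

**Non-stationary bandits and MDPs.** Auer et al. (2019) adapt to an unknown number of reward changes through randomly scheduled re-exploration, which we also use. Guarantees in terms of best-arm switches have been extended to dueling and contextual bandits (Buening and Saha, 2023; Suk and Kpotufe, 2023). Dynamic regret bounds for MDPs scale with the number or total size of model changes (Mao et al., 2021; Wei and Luo, 2021). They can be linear in $K$ when $L=0$.

**Adversarial transitions.** Polynomial dependence on $H$ is possible when transitions are fixed (Jin et al., 2021), or at an additive cost proportional to their total corruption (Jin et al., 2023). For unrestricted transitions, recent $\sqrt K$ bounds are exponential in the number of adversarial steps (Schlisselberg et al., 2026; Wang et al., 2026). Tian et al. (2021) prove an exponential lower bound by randomly relabeling the states of a combination lock. We borrow this relabeling. In their lock, all actions tie once the hidden path is lost. Our construction must keep one action strictly optimal in every state.

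**Abstraction and policy search.** The $\pi^\star$-irrelevant abstractions are the coarsest in the hierarchy of Li et al. (2006). Uniform randomization learns through them with about $A^H$ samples (Kearns et al., 1999), and exponential cost is necessary for general realizable policy classes (Du et al., 2020). Our known-state and escape arguments descend from Kearns and Singh (2002). We also use the fact that a randomized comparison estimates a time-averaged gap, whose sign survives arbitrary drift (Allesiardo et al., 2017; Peng, 2026). The order $\exp(\sqrt H)$ appears in a different problem, as a running time for linear value functions (Kane et al., 2023).

## 3 Problem Formulation

**Interaction model.** Episode $k\le K$ is played in a finite MDP $M_k$ with horizon $H$, actions $[A]$, $A\ge2$, and rewards in $[0,1]$. Each state $z$ at step $h$ carries a *label* $x(z)\in\{h\}\times[S]$. The learner observes only the labels and rewards along its own trajectory. In the usual *tabular* model, each state is its own label. Our upper bounds allow hidden states, and Theorem 3 is tabular.

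Write $X=SH$ for the number of labels and $\Pi$ for the $A^X$ maps from labels to actions. Let $V_k^\star$ and $Q_k^\star$ be the optimal values of $M_k$.

**Assumption 1 (Action gap).** There is $\Delta\in(0,1]$ such that each episode has a policy $\pi_k^\star\in\Pi$ with
$$Q_k^\star(z,a)\le V_k^\star(z)-\Delta\qquad\text{for all states }z\text{ and all }a\ne\pi_k^\star(x(z)).$$

**Policy switches and regret.** Let $L=\#\{k\ge2:\pi_k^\star\ne\pi_{k-1}^\star\}$. A *regime* is a maximal interval on which $\pi_k^\star$ is constant. Nothing else restricts the sequence $M_k$. The dynamic regret is
$$R_K=\mathbb E\sum_{k=1}^K\Big(V_k^\star(z_{k,1})-\sum_{h=1}^H r_{k,h}\Big).$$
Let $\mathrm{Err}$ count the episodes that contain a suboptimal action. Regret equals the expected sum of the gaps of the actions played, and at most $H$ can be lost from the first suboptimal action onward. Hence
$$\Delta\,\mathbb E[\mathrm{Err}]\le R_K\le H\,\mathbb E[\mathrm{Err}].\tag{1}$$

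## 4 Windowed Action Certification

In this section and the next, $L=0$ and $\pi^\star$ is the common optimal policy. Each $M_k$ may depend on all earlier episodes. The learner keeps a table of *certified* labels, each with an action that it always plays there. The table changes only between episodes.

**Calls.** A *call* with window $w$ opens at an uncertified label $x$. It chooses the actions at the next $w$ uncertified labels, counting $x$. If a further uncertified label is reached, the call *escapes*: it ends before acting, and a new call opens there. Otherwise the call ends with the episode. An escape advances at least $w$ steps.

**Randomized comparison.** The calls opened at $x$ are grouped into phases. A phase has $n$ calls, a window $w$, and a confidence parameter $\ell$. Call $i$ flips a fair coin. On heads it chooses its actions uniformly at random. On tails it follows a policy drawn from a distribution $q_i$ on $\Pi$.

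Let $Y_i$ be the reward collected during the call, $F_i$ its escape indicator, and $t_i\le w$ the number of actions it chose. Define
$$\xi_i(\pi)=2A^{t_i}\,\mathbf 1\{\text{heads, and all }t_i\text{ actions agree with }\pi\},\qquad W=2A^w,$$
$$\hat v(\pi)=\frac1n\sum_i\xi_i(\pi)Y_i,\qquad \hat f(\pi)=\frac1n\sum_i\xi_i(\pi)F_i,\qquad \beta=\sqrt{\frac{2W\ell}{n}}+\frac{W\ell}{n}.$$
The tails calls try to escape. They use exponential weights (Freund and Schapire, 1997) on the estimated escape counts:
$$q_i(\pi)\propto 2^{\sum_{i'<i}\xi_{i'}(\pi)F_{i'}/W}.$$
When the phase is complete, action $a$ is certified at $x$ if
$$\max_{\pi(x)=a}\hat v(\pi)>\max_{\pi(x)\ne a}\big(\hat v(\pi)+H\hat f(\pi)\big)+3H\beta.\tag{2}$$

Phase $j\ge0$ uses parameters $(n_j,w_j,\ell_j)$ and has radius $\beta_j$. A schedule is *$\kappa$-regular* if $w_j$ is nondecreasing, $2n_j\le n_{j+1}\le\kappa n_j$, and $\ell_j\ge\ln(12X|\Pi|(j+1)^2/\delta)$.

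**Lemma 1 (Certify or escape).** Under a regular schedule, the following hold with probability at least $1-\delta$.

- (a) Every certified action agrees with $\pi^\star$.
- (b) Every completed phase with $\beta\le\Delta/(100H)$ that issues no certificate contains at least $\Delta n/(16H)$ escapes.

**Corollary 1 (Layer recursion).** Let $N_h$ count the calls opened at steps $h,\dots,H$ over all $K$ episodes. Suppose the schedule is $\kappa$-regular and $\beta_j\le\Delta/(100H)$ for all $j\ge j_0$. On the event of Lemma 1, for every $h$ and every $j\ge j_0$,
$$N_h\le 2Xn_j+\frac{16\kappa H}{\Delta}\,N_{h+w_j}.\tag{3}$$

## 5 CoE and Its Regret Guarantee

**Algorithm.** CoE lengthens the window at a label as that label receives more calls:
$$w_j=1+\Big\lfloor\frac{j}{\log_2A}\Big\rfloor,\qquad \ell_j=\Big\lceil\ln\frac{12X|\Pi|(j+1)^2}{\delta}\Big\rceil,\qquad n_j=A\Big\lceil\frac{300H}{\Delta}\Big\rceil^2 2^j\ell_j.\tag{4}$$

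> **Algorithm 1: Certify-or-Escape**
>
> 1. Start with every label uncertified and in phase $0$.
> 2. At a certified label, play its certified action.
> 3. At an uncertified label $x$, open a new call if none is open or the open call has used its window. The new call belongs to the current phase of $x$. Play the action chosen by the open call.
> 4. After each episode, apply test (2) at every label whose phase is complete. If no action passes, discard that phase's data and move the label to its next phase.

**Certification complexity.** Define
$$\Lambda=\sqrt{2H\ln A\,\ln(128H/\Delta)}.$$

**Theorem 1 (Regret under a fixed optimal policy).** Suppose Assumption 1 holds and $L=0$. With probability at least $1-\delta$, all certificates of CoE are correct and it opens at most
$$N=\widetilde O\big(S^2AH^6/\Delta^3\big)\,e^{\Lambda}$$
calls. Here $N$ is the integer given in supplement A.4, and $\widetilde O$ hides logarithms of $S,A,H,1/\Delta,1/\delta$. On this event $\mathrm{Err}\le N$. With $\delta=1/K$, we have $R_K\le H(N+1)$.

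**Proof sketch.** A label with about $e^y$ calls can afford a window of $y/\ln A$ steps. By (3), the number of calls falls by at most a factor of order $H/\Delta$ across that window. Starting from $e^y$ calls, successive windows therefore cover about $y^2/(2\ln A\ln(H/\Delta))$ steps. This cannot exceed $H$. The full proof is in supplement A.

**Gap adaptivity and computation.** Test (2) does not use $\Delta$, and enumerating $\Pi$ can be avoided.

**Proposition 1.** In the setting of Theorem 1, a schedule that does not depend on $\Delta$ gives the same guarantee with $N=\mathrm{poly}\cdot e^{O(\Lambda)}$. A second such variant has
$$N=\mathrm{poly}\cdot\exp\Big(O\big(\sqrt{H\ln(SAH)\ln(2H/\Delta)}\big)\Big)$$
and, on the same event, uses $\mathrm{poly}(N)$ arithmetic operations per episode. The prefactors are polynomial in $S,A,H,1/\Delta,\ln(1/\delta)$.

## 6 Switch Tracking and Lower Bound

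### 6.1 CoE-Track

After a switch, old certificates may be wrong. CoE-Track restarts CoE at random times and treats contradictory certificates as evidence of a switch.

Take $N$ from Theorem 1 with $\delta=K^{-3}$, and set $\bar N=X(N+1)$. Epoch $r=1,2,\dots$ begins with a new copy of CoE and an empty *ledger*. Before each episode, the current copy is replaced by a new one with probability $1/d_r$, where $d_r=\lceil\sqrt{K\bar N/r}\rceil$. Every certificate issued in the epoch is recorded in the ledger. The epoch ends after any episode in which the ledger holds two actions for one label, or the current copy has opened more than $N$ calls in total.

**Theorem 2 (Unknown number of switches).** For every sequence $M_1,\dots,M_K$ that is fixed in advance and satisfies Assumption 1, CoE-Track has
$$R_K\le30H\sqrt{(L+1)K\bar N}.$$

### 6.2 Information-Theoretic Lower Bound

Define $\Lambda_-=\sqrt{2H\ln A\,\ln(\sqrt H/\Delta)}$.

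**Theorem 3 (Lower bound).** Let $S\ge5$, $A\ge2$, $\Delta\le1/2$, and let $H$ exceed an absolute constant. There is a number
$$N_-\ge\frac{\Delta^2}{AH^2}\,e^{(1-o(1))\Lambda_-},\qquad\text{with } o(1)=O\Big(\frac{\ln\ln H}{\ln H}\Big),$$
such that every learner has

- (a) $R_K\ge\frac{\Delta}{32}\min\{K,N_-\}$ on some sequence with no switch;
- (b) $R_K\ge\frac{\Delta}{32}\min\{K,\sqrt{LKN_-}\}$ on some sequence with at most $L$ switches, for each $2\le L\le K$.

These sequences are tabular, are fixed in advance, and satisfy Assumption 1. They share one known deterministic reward function.

**Proof sketch.** The learner walks through a corridor divided into blocks. A correct action may earn a hidden ticket, and a wrong action destroys it. A ticket pays only if it is carried through the whole next block. The correct action is thus strictly better in every state, yet nothing is visible until an entire block is guessed. Early blocks are too long to guess. Late blocks are short but rarely reached. The full proof is in supplement D.

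| Setting | Upper bound | Lower bound |
|---|---|---|
| No switch | $e^{\Lambda}$ | $\min\{K,\ e^{(1-o(1))\Lambda_-}\}$ |
| $L\ge2$ switches | $\sqrt{LK}\,e^{\Lambda/2}$ | $\min\{K,\ \sqrt{LK}\,e^{(1-o(1))\Lambda_-/2}\}$ |

*Table 1: Regret up to factors polynomial in $S,A,H,1/\Delta,\ln K$.*

The ratio $\Lambda/\Lambda_-$ is at most $\sqrt2+o(1)$, and it tends to $1$ when $\ln(1/\Delta)/\ln H\to\infty$. A gap condition is necessary for any subexponential bound: taking $\Delta=A^{-H/18}$ and $K\ge N_-$ in (a) gives regret $A^{\Omega(H)}$.

## 7 Extension: Abstractions That Preserve Only the Optimal Action

Let every episode use the same MDP, with any finite number of hidden states. Assumption 1 then says that the labels form a $\pi^\star$-irrelevant abstraction with gap $\Delta$.

**Corollary 2 (Sample complexity under abstraction).** For $\varepsilon\in(0,1)$, a policy with expected suboptimality at most $\varepsilon$ can be learned from $\lceil2HN/\varepsilon\rceil$ episodes, where $N$ is evaluated at $\delta=\varepsilon/(2H)$. Conversely, for $A,H,\Delta$ as in Theorem 3, guaranteeing expected suboptimality below $\Delta/4$ requires more than $N_-/4$ episodes. This holds with five states and three labels per step.

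## 8 Discussion

Changes that preserve the optimal policy are not free in MDPs, because they can hide the link between an action and its delayed reward. A strict gap limits how well they can do so. Each hidden action must be paid for by a later reward that is reached often enough, and this constraint reduces the cost from $\exp(\Theta(H))$ to $\exp(\widetilde\Theta(\sqrt H))$.

**Limitations.** (i) At a constant gap, the leading constants in the two exponents differ by $\sqrt2$. (ii) The polynomial factors are not matched. (iii) CoE-Track needs a lower bound on $\Delta$ and a sequence fixed in advance. (iv) The exponent $\Lambda$ is attained by enumerating $\Pi$; the faster variant has a larger exponent.

## Supplementary Material

Part A proves Lemma 1, Corollary 1, and Theorem 1. Part B proves Proposition 1, Part C proves Theorem 2, Part D proves Theorem 3, and Part E proves Corollary 2.

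## A. Proof Details for CoE

### A.1 Values of a call

Fix a label $x$ and one of its phases. Condition on the history up to the opening of call $i$, including that episode's MDP, the table, and the current state $z_i$. Let $v_i(\pi)$ and $f_i(\pi)$ be the expected reward and the escape probability of the call if it follows $\pi$. Let $V_i$ be the optimal value of $z_i$. Bars denote averages over the phase.

On heads, a trajectory with $t$ chosen actions has probability $A^{-t}$ times its transition and reward probabilities. Under $\pi$, the factor $A^{-t}$ is replaced by the indicator of agreement with $\pi$. Hence $\xi_i(\pi)Y_i$ and $\xi_i(\pi)F_i$ have conditional means $v_i(\pi)$ and $f_i(\pi)$.

Rewards are nonnegative, so $v_i(\pi)$ is at most the optimal action value of $(z_i,\pi(x))$. By Assumption 1,
$$\bar v(\pi)\le\bar V-\Delta\,\mathbf 1\{\pi(x)\ne\pi^\star(x)\}.\tag{5}$$
If the table is correct throughout the phase, a call following $\pi^\star$ acts optimally. At most $H$ reward remains after an escape, so
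$$\bar v(\pi^\star)+H\bar f(\pi^\star)\ge\bar V.\tag{6}$$

### A.2 Uniform good event

Freedman's inequality (1975) states that martingale differences bounded above by $W$, with total conditional variance at most $\sigma^2$, have sum at least $t$ with probability at most $\exp(-t^2/(2\sigma^2+2Wt/3))$.

A variable in $[0,W]$ with conditional mean at most $1$ has conditional variance at most $W$. The average of $n$ such adapted variables is therefore within $\beta$ of the average of their conditional means, except with probability $2e^{-\ell}$. Apply this to the sequences
$$\xi_i(\pi)Y_i/H\ \text{ and }\ \xi_i(\pi)F_i\quad(\pi\in\Pi),\qquad \sum_\pi q_i(\pi)\xi_i(\pi)F_i,\qquad 2F_i\mathbf 1\{\text{tails}\}.$$
Calls that never open contribute zero. A label occurs at most once per episode, so call $i$ ends before call $i+1$ opens and the sequences are adapted. The last two sequences have the same conditional mean, $\sum_\pi q_i(\pi)f_i(\pi)$.

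There are at most $3|\Pi|$ sequences per phase. The total failure probability is at most $\sum_j6X|\Pi|e^{-\ell_j}\le\sum_j\delta/(2(j+1)^2)\le\delta$. We work on the complementary event.

### A.3 Proofs of Lemma 1 and Corollary 1

*Step 1: certificates are correct.* We use induction over episodes. Suppose the table has been correct so far and (2) holds for some $a\ne\pi^\star(x)$. Let $\pi'$ attain the left side. Since $\pi^\star$ appears on the right side, concentration and (6) give
$$\bar v(\pi')>\bar v(\pi^\star)+H\bar f(\pi^\star)\ge\bar V.$$
This contradicts (5) and proves (a).

*Step 2: rare escapes force a certificate.* Put $\gamma=\Delta/H$ and assume $\beta\le\gamma/100$. Suppose $\bar f(\pi)\le\gamma/4$ for all $\pi$. By (6),
$$\hat v(\pi^\star)\ge\bar V-\Delta/4-H\beta.$$
By (5), every $\pi$ with $\pi(x)\ne\pi^\star(x)$ satisfies
$$\hat v(\pi)+H\hat f(\pi)+3H\beta\le\bar V-3\Delta/4+5H\beta.$$
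Since $6H\beta<\Delta/2$, test (2) passes.

*Step 3: frequent escapes are learned.* If no certificate is issued, Step 2 yields a policy $\pi$ with $\hat f(\pi)\ge\gamma/4-\beta$. Let $g_i=\xi_iF_i/W\in[0,1]^\Pi$. Since $2^y\le1+y$ on $[0,1]$, the total weight grows by at most a factor $1+\langle q_i,g_i\rangle$ at call $i$. Thus
$$\sum_i\langle q_i,g_i\rangle\ge(\ln2)\sum_i g_i(\pi)-\ln|\Pi|.$$
Multiply by $W/n$ and use $W\ln|\Pi|/n\le\beta$. Concentration of the last two sequences in A.2 then gives
$$\frac2n\sum_iF_i\ge(\ln2)(\gamma/4-\beta)-3\beta\ge\gamma/8.$$
This proves (b).

*Step 4: the recursion.* Phases $0,\dots,j$ contain at most $2n_j$ calls per label. Consider a label at step $h$ or later that starts phase $j'+1$, where $j'\ge j$. Its phase $j'$ was completed without a certificate. By (b), phase $j'+1$ has at most $16\kappa H/\Delta$ calls for each escape of phase $j'$. Each of those escapes opened a distinct call at step $h+w_j$ or later. Summing over labels and phases gives (3). ∎

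### A.4 Proof of Theorem 1

Assume the hypotheses of Corollary 1, and suppose $w_j\ge j/\alpha$ for all $j$. Set
$$g=\lceil\log_2(16\kappa H/\Delta)\rceil,\qquad m=\lceil\sqrt{2H\alpha/g}\rceil.$$
Starting at $h=1$, apply (3) successively with $j=j_0+mg,\ j_0+(m-1)g,\ \dots,\ j_0+g$. These windows sum to at least $gm(m+1)/(2\alpha)\ge H$, so the final remainder is zero. Since $n_{j+1}\ge2n_j$,
$$N_1\le\sum_{t=0}^{m-1}2^{tg}\cdot2Xn_{j_0+(m-t)g}\le2Xm\,n_{j_0+mg}.\tag{7}$$

Schedule (4) is $4$-regular because $\ell_j\le\ell_{j+1}\le2\ell_j$. It satisfies $W\le2A\cdot2^j$ in phase $j$, so $W\ell_j/n_j\le2(\Delta/(300H))^2$ and $\beta_j\le\Delta/(100H)$. We may therefore take $j_0=0$ and $\alpha=\log_2A$, and define $N=2Xm\,n_{mg}$.

Since $2^g\le128H/\Delta$,
$$2^{mg}\le2^{g+\sqrt{2H\alpha g}}\le(128H/\Delta)\,e^\Lambda.$$
Together with $m=\widetilde O(\sqrt H)$ and $\ell_{mg}=\widetilde O(SH)$, this gives the stated size of $N$. An episode without a call uses only certified actions, so $\mathrm{Err}\le N$. The regret bound follows from (1). ∎

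## B. Proof of Proposition 1

*Unknown gap.* Keep $w_j$ and $\ell_j$ from (4), and take $n_j=A4^j\ell_j$. This schedule is $8$-regular and has $\beta_j\le4\cdot2^{-j/2}$. Apply (7) with $j_0=\lceil2\log_2(400H/\Delta)\rceil$ and $\alpha=\log_2A$. Then $4^{j_0+mg}=\mathrm{poly}\cdot e^{O(\Lambda)}$.

*Computation.* Let $w_j=1+\lfloor j/\log_2(XA)\rfloor$. A *node* of a call is the sequence of uncertified labels and actions seen so far, ending at a label where the call must act. The nodes form a tree of size at most $(XA)^{w_j}\le XA\,2^j$.

In phase $j$, replace $\Pi$ by all maps from nodes to actions, and read $\pi(x)$ as the action at the root. This class contains $\pi^\star$, and (5) holds for history-dependent policies. Part A therefore applies unchanged, with the class size of each phase in the union bound. Take
$$\ell_j=2^j\lceil XA\ln A+\ln(12X/\delta)\rceil,\qquad n_j=XA\,4^j\ell_j.$$
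This schedule is again $8$-regular with $\beta_j\le4\cdot2^{-j/2}$. Bound (7), with the same $j_0$ and $\alpha=\log_2(XA)$, gives the stated $N$.

Each of $\hat v(\pi)$, $\hat f(\pi)$, and the exponent of $q_i(\pi)$ is a sum of scores $s(\nu,a)$ over the node–action pairs whose whole path agrees with $\pi$. The maxima in (2) follow by backward induction on the tree. To sample from $q_i$, compute
$$\Phi(\nu)=\frac1A\sum_a2^{s(\nu,a)}\prod_{\nu'\text{ child of }(\nu,a)}\Phi(\nu'),$$
and at each visited node choose $a$ in proportion to its summand. On the good event, every tree used has size $O(N)$. ∎

## C. Proof of Theorem 2

Draw in advance the initial state of every episode and the outcome of every state–action pair in it. Let $\tau_k$ be the set of labels that $\pi_k^\star$ visits under these draws. Implement restarts with independent uniform variables $U_k$: in epoch $r$, restart before episode $k$ if $U_k\le1/d_r$.

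*Step 1: good event.* Let $\mathcal G$ be the event that every copy issues correct certificates and opens at most $N$ calls, for as long as it stays in the regime where it started. Theorem 1 and a union bound over starting episodes give $\Pr(\mathcal G^c)\le K^{-2}$.

On $\mathcal G$, an epoch contained in one regime cannot trigger either ending rule. There are therefore at most $L+1$ epochs. Write $d=d_{L+1}$.

*Step 2: episodes with a call.* Each copy has at most $N+1$ such episodes. On $\mathcal G$ there are at most $L+1+\#\{k:U_k\le1/d\}$ copies. The expected contribution on $\mathcal G$ is at most $\bar N(L+1+K/d)$.

*Step 3: stale episodes.* Call episode $k$ *stale* if it has a suboptimal action but no call. Its first suboptimal action occurs at a label $x_k\in\tau_k$, and that action is in the ledger. Call a stale episode *exposed* if $x_k\in\tau_{k'}$ for at least $N+1$ episodes $k'\in(k,k+d]$ of the same regime.

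Split $[K]$ into at most $L+1+K/d$ intervals, each of length at most $d$ and inside one regime. In each interval, at most $N+1$ unexposed stale episodes share a value of $x_k$, since otherwise the first would be exposed. There are thus at most $\bar N(L+1+K/d)$ unexposed stale episodes.

*Step 4: exposed episodes.* Fix $r\le L+1$, and let $I_k$ indicate that $k$ is an exposed episode of epoch $r$. Let $\mathcal E_k$ be the event that $U_{k+1}\le1/d_r$ and $U_{k+2},\dots,U_{k+d}>1/d_r$. This event is independent of $I_k$. Since $d\le d_r$, its probability is at least $1/(3d_r)$.

Suppose $I_k=1$ and both $\mathcal E_k$ and $\mathcal G$ hold. Episode $k$ has no call, so it does not end the epoch, and a new copy starts at $k+1$. Let $k^+$ be the $(N+1)$-th episode witnessing exposure.

If the epoch included $k^+$, this copy would play one of the witnessing episodes without a call. In that episode it would follow $\pi_k^\star$ through $x_k$, so it would already have certified $\pi_k^\star(x_k)$. That certificate contradicts the ledger and would have ended the epoch. Hence the epoch ends before $k^+$. The new copy has no stale episode in the meantime, so $k$ is the last stale episode of the epoch.

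It follows that $\sum_kI_k\mathbf 1_{\mathcal E_k}\le1$ on $\mathcal G$. Taking expectations,
$$\mathbb E\sum_kI_k\le3d_r\big(1+K\Pr(\mathcal G^c)\big)\le6d_r.$$

*Step 5: combining.* Put $\Psi=\sqrt{(L+1)K\bar N}$. If $(L+1)\bar N>K$, then $\Psi>K$ and the claim is trivial. Otherwise $(L+1)\bar N\le\Psi$, $\bar NK/d\le\Psi$, and $\sum_{r\le L+1}d_r\le4\Psi$. Therefore $\mathbb E[\mathrm{Err}]\le4\Psi+24\Psi+1\le30\Psi$. Apply (1). ∎

## D. Proof of Theorem 3

### D.1 Parameters

Set
$$\lambda=\ln\frac H\Delta,\quad B=\Big\lceil\frac H\lambda\Big\rceil,\quad J=\frac B2,\quad H'=H-B-1,\quad \epsilon=\frac{36\Delta\lambda^{3/2}}{\sqrt H},$$
and write $a=\ln A$ and $b=\ln(1/\epsilon)$. For large $H$, we have $H'\ge1$, $\epsilon\le36\lambda^{3/2}e^{-\lambda/2}\le1/2$, and $b\le\lambda$.

There are blocks $i=0,\dots,m$ of lengths $u_i=1+\lfloor(m-i)b/a\rfloor$. Here $m$ is the largest integer for which the total length $D=\sum_iu_i$ is at most $H'$. Note that $u_m=1$ and $A^{-u_i}\le\epsilon^{m-i}$.

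Since $m^2b/(2a)\le D\le H$, we have $u_0\le1+\sqrt{2Hb/a}\le3\sqrt{H\lambda}$. Hence
$$6\Delta u_0\le J\epsilon.\tag{8}$$
Maximality of $m$ gives $H'<\frac b{2a}(m+2+a/b)^2$, so $mb\ge\sqrt{2H'ab}-2b-a$. Define $N_-=\epsilon^{-m}/(m+1)$. Then $N_-\ge1$ and
$$N_-\ge\frac{\epsilon^2}{AH}e^{\sqrt{2H'ab}}\ge\frac{\Delta^2}{AH^2}e^{\sqrt{2H'ab}}.$$
Finally, $H'/H=1-O(1/\ln H)$ and $b=(1-O(\ln\lambda/\lambda))\ln(\sqrt H/\Delta)$. This gives the stated bound on $N_-$.

### D.2 Construction

For $\theta\in[A]^D$, the MDP $M^\theta$ has two absorbing states, *dead* and *prize*, and three corridor states, *none*, *new*, and *old*. The corridor state records which ticket is held. Action 1 pays $\Delta$ everywhere. The prize state also pays $1/2$ in each of the last $B$ steps, for a total of $J$. There are no other rewards.

At step 1, every state is a gate: action 2 leads to *none* at position 1, and all other actions lead to *dead*. Position $t\in[D]$ is played at step $t+1$, with these rules applied in order.

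1. An action other than $\theta_t$ changes the state to *none*. Action $\theta_t$ changes *none* to *new* with probability $\eta_t$, defined below, and otherwise keeps the state.
2. At the last position of a block, *old* moves to *prize*. The other corridor states move to *dead* with probability $1-\epsilon$. A surviving *new* becomes *old*.
3. After position $D$, a surviving ticket moves to *prize*, and *none* moves to *dead*.

Corridor states at later steps, and any states beyond these five, are copies of *dead*.

For position $t$ in block $i$, and for $0\le j\le m+1$, define
$$P_t=\epsilon^i,\qquad c_t=\Delta P_t\mathbf 1\{\theta_t\ne1\},\qquad C_t=\sum_{s\ge t}c_s,\qquad Z_t=3\Delta\sum_{s\ge t}P_s,$$
$$G_j=J\epsilon^j+\sum_{s\text{ after block }j}c_s,\qquad \eta_t=\frac{Z_t-Z_{t+1}}{G_{i+1}-Z_{t+1}}.$$
Empty sums are zero. By (8),
$$Z_t\le6\Delta u_0\epsilon^i\le J\epsilon^{i+1}\le\min\{G_i,G_{i+1}\}.\tag{9}$$
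In particular, $\eta_t\in(0,1]$.

**Lemma 2 (Gap in every state).** Let $\pi^\theta$ play action 2 at the gate, $\theta_t$ in all three corridor states at position $t$, and action 1 elsewhere. Then $M^\theta$ satisfies Assumption 1 with policy $\pi^\theta$.

*Proof.* Subtract $\Delta$ from every reward, which preserves all gaps. Action 1 is now free, and every other action costs $\Delta$. The absorbing states have gap $\Delta$. When entered from the corridor, they have values $0$ and $J$.

For a value $V$ at position $t$ in block $i$, define its *score* as $P_tV+C_t$. We compute the scores under $\pi^\theta$.

- An old ticket pays the remaining costs of block $i$ and then wins $J$. Its score is $G_i$.
- A new ticket must also survive the end of block $i$ and cross block $i+1$, if there is one. Its score is $G_{i+1}$.
- By backward induction, the score of *none* is $\eta_tG_{i+1}+(1-\eta_t)Z_{t+1}=Z_t$.

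By (9), all three scores are at least $Z_t$. A wrong action followed by $\pi^\theta$ has score at most $Z_{t+1}+c_t\le Z_t-2\Delta P_t$. It therefore loses at least $2\Delta$ in value.

At the gate, action 2 has value $-\Delta+Z_1-C_1\ge\Delta$, and every other action has value at most $0$. Thus the value of $\pi^\theta$ solves the Bellman optimality equations, with gap at least $\Delta$ everywhere. ∎

A *$\theta$-episode* uses $M^\theta$ with the three corridor states renamed by an independent uniform permutation at each position. The permutations are also independent across episodes. Renaming changes neither the reward function nor the optimal policy, because both treat the corridor states alike.

The *null* MDP $M^0$ has the same gate, rewards, and survival probabilities, but no tickets. Its corridor state is uniform at each position, and the corridor ends in *dead*. In $M^0$, action 1 is optimal everywhere with gap $\Delta$. Each entry into the corridor therefore costs regret at least $\Delta$.

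### D.3 Indistinguishability

**Lemma 3 (Planted interval).** Fix a learner and an interval $I$ of episodes. Let $\nu$ be its expected number of corridor entries during $I$ when these episodes are null. Replace them by $\theta$-episodes, with $\theta$ uniform and independent of the past. Then the expected regret during $I$ is at least $\Delta|I|(1/2-\nu/N_-)$.

*Proof.* Each permutation is used once. The corridor labels observed in a $\theta$-episode are therefore independent and uniform, whatever tickets are held. Couple the two runs by using the same past, learner randomness, corridor labels, and survival coins. The null run is independent of $\theta$.

The runs agree until *prize* is entered. This requires a *match*: an episode whose actions equal $\theta$ on an entire block. In the null run, an entry reaches block $i$ with probability $\epsilon^i$. Given the whole null run, the actions played on that block equal $\theta$ with probability $A^{-u_i}$. Hence the null run contains a match during $I$ with probability at most
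$$\nu\sum_{i=0}^m\epsilon^iA^{-u_i}\le\nu(m+1)\epsilon^m=\nu/N_-.$$

In each episode, the null run begins with the actions $(2,\theta_1)$ with probability at most $1/2$. Each episode of the planted run thus contains a suboptimal action with probability at least $1/2-\nu/N_-$. Lemma 2 and (1) complete the proof. ∎

### D.4 Regret

*No switch.* Let all episodes be $\theta$-episodes for one uniform $\theta$. If $N_-\ge4$, apply Lemma 3 to the first $\min\{K,\lfloor N_-/4\rfloor\}$ episodes, using $\nu\le|I|$. The regret is at least $\frac\Delta{32}\min\{K,N_-\}$. If $N_-<4$, the first episode alone costs at least $\Delta/2$, because its first two actions are independent of $\theta$.

*At most $L$ switches.* Form $r=\lfloor L/2\rfloor$ segments of $n=\lfloor K/r\rfloor$ episodes. Put $d=\lfloor\min\{n,\sqrt{nN_-}\}\rfloor$, and mark $\lfloor n/d\rfloor$ disjoint intervals of length $d$ in each segment. Independently in each segment, with probability $1/3$, plant a new uniform $\theta$ on a uniformly chosen marked interval. All other episodes are null. There are at most $2r\le L$ switches.

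Condition on the history before a segment. Let $\nu$ be the expected number of entries in the segment if nothing is planted. In that case the regret is at least $\Delta\nu$. The marked intervals contain on average at most $2\nu d/n$ of these entries. By Lemma 3, planting costs at least
$$\Delta d\Big(\frac12-\frac{2\nu d}{nN_-}\Big)\ge\Delta\Big(\frac d2-2\nu\Big).$$
Weighting the two cases by $2/3$ and $1/3$ gives regret at least $\Delta d/6$ per segment. Since $r\ge L/3$, $n\ge K/(2r)$, and $d\ge\frac12\min\{n,\sqrt{nN_-}\}$, the total is at least $\frac\Delta{32}\min\{K,\sqrt{LKN_-}\}$.

In both parts the random sequence of MDPs is independent of the learner. Some fixed realization therefore attains the bound. ∎

## E. Proof of Corollary 2

*Upper bound.* Run CoE for $K=\lceil2HN/\varepsilon\rceil$ episodes. Output the table held at the start of a uniformly chosen episode, completed arbitrarily. If that table is correct, the output can depart from $\pi^\star$ only on reaching an uncertified label. The probability of this equals the conditional probability that the chosen episode contains a call. By Theorem 1, the expected suboptimality is at most $H(N/K+\delta)\le\varepsilon$.

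*Lower bound.* Use the stationary MDP $M^\theta$ with uniform $\theta$, and give its three corridor states one common label. Assumption 1 holds by Lemma 2, and the coupling of Lemma 3 applies. With at most $N_-/4$ episodes, the run agrees with the null run with probability at least $3/4$. The null run's output begins with $(2,\theta_1)$ with probability at most $1/2$. The expected suboptimality is therefore at least $\Delta/4$. ∎
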